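# Prior Image-Constrained Reconstruction without the Latent Code of the Prior Image

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior image can reduce the number of measurements needed to image an object that shares some of its styles. The existing guarantee for style-based generators assumes that the latent code of the prior image is known, whereas in practice only the image is. This study determines what the image alone is worth. For a generator with $S$ shared and $P$ free latent coordinates, $T$ prior images and $m>P$ Gaussian measurements, the minimax probability that noiseless recovery fails is shown to be exactly

$$\max_{0\le q\le 1}\ q\,\Pr\Big(\mathrm{Bin}(T,q)<\big\lfloor \tfrac{S}{m-P}\big\rfloor\Big).$$

With one prior image, the best guaranteed success probability is therefore $0$ for $m\le P+S/2$, exactly $3/4$ for $P+S/2<m\le P+S$, and $1$ beyond. Recovery is achieved by a vote among candidate inversions, and the converse is based on secret sharing. Matching bounds are also obtained for noisy measurements, and a sharp almost-sure threshold is obtained for analytic generators.

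## 1. Introduction

Generative models allow an object to be estimated from a number of measurements governed by the latent dimension (Bora et al., 2017). Style-based models divide the latent vector into blocks that control different features (Karras et al., 2020). Kelkar and Anastasio (2021) used this structure to exploit an earlier image of the same subject. Their method, PICGM, inverts the prior image, freezes $S$ latent coordinates, and fits the remaining $P$ to the data. Their measurement bound is proportional to $P$ instead of $K=S+P$.

That bound treats the true latent code of the prior image as given. However, an image need not determine its code. A style can be invisible in the prior image and become visible when other styles change, as when a new hairstyle uncovers an ear. Two inversions can then fit the prior image perfectly and still disagree about the object.

In this study, the estimator receives only the prior *images*, and no invertibility is assumed. The following results are obtained.

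1. The minimax failure probability of noiseless recovery is computed for all $S,P,T,m$ (Theorem 4.1).
2. For recovery at the noise level, the dimension that replaces $P$ is $P+S/(T+1)$, up to constants (Theorems 4.2 and 4.3). Under arbitrarily small noise in the prior images, the Gaussian lower bound persists for injective, exactly isometric generators (Corollary 4.1).
3. For analytic generators, $P+\lfloor S/(T+1)\rfloor+1$ measurements suffice almost surely, and this number is optimal (Theorem 4.4). One prior image thus always saves at least half as many measurements as its code would.

**Related work.** Without side information, the bound of Bora et al. was shown to be tight by Liu and Scarlett (2020) and Kamath et al. (2020). Jalal et al. (2021) and Adcock and Huang (2025) bound the measurement cost of a general distribution by an approximate covering number. Almost-sure recovery above the dimension of a distribution is due to Wu and Verdú (2010), Alberti et al. (2019) and Barański et al. (2020). The sharp pointwise Hölder exponent $1-d/m$ for a $d$-dimensional set appears in Barański et al. (2023). These results can be applied to the law of the object given the prior images, but they do not say how large that law can be, or how often. That is the question answered here.

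Prior images have been analyzed for sparse signals by Mota et al. (2017), and a common component is amortized over several signals in Baron et al. (2009). The closest analysis is that of Renna et al. (2016), who give nearly matching conditions when the signal and the side information follow a joint Gaussian mixture with shared factors. The present results cover arbitrary nonlinear generators and identify the worst case.

The estimator adapts the halving algorithm (Littlestone, 1988) to lists; see Moran et al. (2023) for online list prediction. For monotone rules that make at most $N$ mistakes, error bounds of order $N/T$ are known (Hanneke, 2016). Lemma 4.1 gives the exact extremal value for the conservative rules used here. The converse borrows the idea of threshold secret sharing (Shamir, 1979).

Section 2 gives the model and Section 3 the estimator. The results are stated in Section 4, illustrated in Section 5 and discussed in Section 6. Appendix A contains the proofs.

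## 2. Background

### 2.1. Style-based generators

A *generator* is a locally Lipschitz map $G:\mathbb R^S\times\mathbb R^P\to\mathbb R^n$, with $S\ge0$ and $P\ge1$, whose input is standard Gaussian. Its Jacobian $J$ is assumed to satisfy

$$\mathbb E\|J\|_F^2\le A^2. \tag{AS}$$

This includes the model of Kelkar and Anastasio. There the style blocks are independent, and Gaussian with covariance $\Sigma$ after a leaky ReLU. Their path-length assumption gives $\|J\|_F$ mean $a$ and variance less than $b$. Whitening each block yields (AS) with $A^2=\|\Sigma\|(a^2+b)$.

### 2.2. Measurements and prior images

Let $u\in\mathbb R^S$ and $v_0,\dots,v_T\in\mathbb R^P$ be independent standard Gaussian vectors. The object, the prior images and the measurements are

$$\tilde f=G(u,v_0),\qquad f_t=G(u,v_t)+e_t\quad(1\le t\le T),\qquad g=H\tilde f+\mathbf n .$$

The errors $e_t$ are iid and independent of the latents. Unless stated otherwise, $H\in\mathbb R^{m\times n}$ has iid $\mathcal N(0,1/m)$ entries and is independent of the latents and the $e_t$. An estimator knows $G$ and observes $(f_1,\dots,f_T,H,g)$. The problem is *noiseless* if $\mathbf n$ and all $e_t$ vanish.

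For fixed $y\ne0$ and $\gamma>0$,

$$\Pr(\|Hy\|\le\gamma\|y\|)\le(\sqrt e\,\gamma)^m,\qquad \Pr(\|Hy\|>\gamma\|y\|)\le(3/\gamma^2)^m. \tag{1}$$

The first inequality follows from the Chernoff bound for $\chi^2_m$, and the second from $\mathbb E(\chi_m^2)^m\le(3m)^m$.

## 3. Approach

PICGM commits to one inversion. The estimator below keeps a set of candidate inversions and admits an image if a sufficient fraction of the candidates can produce it. A prior image that is not admitted then eliminates most of the candidates, which can happen only a few times.

Fix $0<\delta\le A$, $0<\eta<1/5$ and an integer $0\le N\le T$. Put

$$\eta'=\frac{\eta}{T+1},\qquad h=\frac{\delta\sqrt{\eta'}}{A}.$$

Partition $\mathbb R^S$ and $\mathbb R^P$ into cubes of side $h$. Let $\mathcal U$ and $\mathcal V$ be the families of cubes meeting the centered balls of radii $\sqrt{S/\eta'}$ and $\sqrt{P/\eta'}$, respectively. For $i\in\mathcal U$ and $j\in\mathcal V$, let $c_{ij}=\mathbb E[G(u,v)\mid u\in i,\ v\in j]$.

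Set $\theta=|\mathcal U|^{-1/(N+1)}$. For $x\in\mathbb R^n$ and nonempty $W\subseteq\mathcal U$, define

$$\mathcal U(x)=\{i\in\mathcal U:\ \|x-c_{ij}\|\le2\delta\text{ for some }j\in\mathcal V\},$$

$$\mathrm{Vote}(W)=\{x:\ |W\cap\mathcal U(x)|\ge\theta|W|\}.$$

Let $\mathrm{Net}(W)$ be a fixed maximal subset of $\mathrm{Vote}(W)$ with pairwise distances greater than $4\delta$.

**Algorithm 1 (reconstruction by voting).**

1. Initialize $W\leftarrow\mathcal U$, $\ \mathcal C\leftarrow\mathrm{Vote}(W)$ and $\mathcal L\leftarrow\mathrm{Net}(W)$.
2. For $t=1,\dots,T$: if $f_t\notin\mathcal C$, update in turn
$$W\leftarrow W\cap\mathcal U(f_t),\qquad \mathcal C\leftarrow\mathcal C\cup\mathrm{Vote}(W),\qquad\mathcal L\leftarrow\mathcal L\cup\mathrm{Net}(W).$$
3. Return $\hat f\in\arg\min_{x\in\mathcal L}\|g-Hx\|$.

If $W$ becomes empty, or the final list $\mathcal L$ is empty, the algorithm returns $0$.

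## 4. Theoretical Analysis

**Notation 4.1.** For integers $N,T\ge0$, let

$$\Phi(N,T)=\max_{0\le q\le1}q\Pr(\mathrm{Bin}(T,q)<N),\qquad d_N=P+\frac S{N+1}.$$

Then $\Phi(0,T)=0$, and $\Phi(N,T)=1$ for $N>T$. The maximand equals $\mathbb E[B\,1_{B\le N}]/(T+1)$ with $B\sim\mathrm{Bin}(T+1,q)$, so $\Phi(N,T)\le N/(T+1)$.

The function $\Phi$ arises from the following extremal problem.

**Lemma 4.1.** Let $x_1,x_2,\dots$ be iid. A procedure maintains a measurable set $\mathcal C$, and $x_t$ is called a *miss* if it lies outside the current set. The set changes only at a miss, when it is replaced by a superset determined measurably by the points missed so far. If almost surely at most $N$ misses occur, then

$$\Pr(x_{T+1}\text{ is a miss})\le\Phi(N,T).$$

Equality is attained by the span of the observed vectors in $\mathbb R^N$, when each vector is Gaussian with the maximizing probability $q$ and zero otherwise.

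**Lemma 4.2.** Suppose $\|e_t\|\le\delta$ almost surely, and let $\kappa=10A/(\delta\eta')$. With probability at least $1-\Phi(N,T)-3\eta$, Algorithm 1 reaches step 3 with $|\mathcal L|\le(N+1)\kappa^{d_N}$ and $\mathrm{dist}(\tilde f,\mathcal L)\le5\delta$.

The main result is the following.

**Theorem 4.1 (exact value of prior images).** In the noiseless problem,

$$\sup_G\ \inf_{\hat f}\ \Pr(\hat f\ne\tilde f)=\begin{cases}1,&m\le P,\\[2pt] \Phi\big(\lfloor S/(m-P)\rfloor,\,T\big),&m>P.\end{cases}$$

The supremum is over all $n$ and all generators satisfying (AS).

Theorem 4.1 is a limiting case of two non-asymptotic bounds.

**Theorem 4.2 (stable recovery).** Suppose $\|e_t\|\le\delta$ almost surely and $m\ge d_N$. For every generator satisfying (AS), the output of Algorithm 1 obeys

$$\|\hat f-\tilde f\|\le180\,\delta\left(\frac{(T+1)^2A}{\eta^3\delta}\right)^{d_N/m}$$

with probability at least $1-\Phi(N,T)-5\eta-\Pr(\|\mathbf n\|>\delta)$. The noise $\mathbf n$ may depend on all the other variables.

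**Theorem 4.3 (converse).** For each $0<\eta<1/5$ there is a constant $C_\eta\ge2$ with the following property. Let $1\le\nu\le T+1$ and $s\ge0$ be integers with $\nu s\le S$. Put

$$d=P+s,\qquad\Lambda=\frac{\eta^2A}{32K^{3/2}(T+1)^2}.$$

Let $0<\Delta\le\Lambda/2$ and $0\le\sigma\le\Delta$. Let $e_t=0$, and let $\mathbf n\sim\mathcal N(0,\sigma^2I/m)$ be independent of everything else.

There is a generator satisfying (AS), with $n=O(d\log(\Lambda/\Delta))$, for which every estimator has

$$\Pr\big(\|\hat f-\tilde f\|\ge\Delta/2\big)\ge\Phi(\nu,T)-5\eta$$

in each of the following cases.

- **(a)** $H$ is Gaussian, $m\ge d$, and $(C_\eta\Delta)^m\le\Lambda^d\sigma^{m-d}$, where $0^0=1$.
- **(b)** $H$ is any matrix with $\|H\|_F^2\le n$, possibly designed from the prior images, and $(C_\eta\Delta)^m\le(\Lambda/\Delta)^d\sigma^m$.

The normalization in (b) is the one that the Gaussian matrix satisfies in expectation. For the Gaussian noise of Theorem 4.3, taking $\delta=\sigma/\sqrt\eta$ gives $\Pr(\|\mathbf n\|>\delta)\le\eta$. The two theorems then match in two senses.

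*1) Number of measurements.* Fix a failure probability $\varepsilon\in(0,1)$, and suppose that $A/\sigma$ exceeds a large multiple, depending on $\varepsilon$, of $(K(T+1))^4$. The number of measurements necessary and sufficient for error $O_\varepsilon(\sigma)$ is

$$m=\Theta_\varepsilon\left(\Big(P+\frac S{T+1}\Big)\log\frac A\sigma\right).$$

For sufficiency, take $N=\lfloor\varepsilon(T+1)/2\rfloor$ and $\eta=\varepsilon/12$. For necessity, use (b) with $\nu=T+1$, $s=\lfloor S/\nu\rfloor$, $\eta<(1-\varepsilon)/5$, and $\Delta$ a constant multiple of $\sigma$.

*2) Error at fixed $m$.* Suppose that $\Phi(N,T)<\varepsilon<\Phi(N+1,T)$, that $N+1$ divides $S$, and that $m>d_N$. As $\sigma\to0$, the smallest error that can be guaranteed with probability $1-\varepsilon$ from Gaussian measurements has exact order

$$A^{d_N/m}\,\sigma^{1-d_N/m}.$$

The lower bound is (a) with $\nu=N+1$, $s=S/\nu$ and $\eta$ small.

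Path-length regularization is designed to make the Jacobian orthogonal up to scale (Karras et al., 2020). Achieving this exactly does not remove the obstruction.

**Corollary 4.1.** In Theorem 4.3(a), suppose that $\sigma>0$ and that the $e_t$ instead have a density, with arbitrarily small support. After increasing $n$ by an amount depending only on $K$, the generator can be taken smooth and injective with $J^\top J\equiv(A^2/K)I$. The conclusion then holds with $\Delta/3$ and $6\eta$ in place of $\Delta/2$ and $5\eta$.

For analytic generators, such as networks built from softplus or GELU activations, voting can be replaced by joint inversion.

**Theorem 4.4 (analytic generators).** Let $G$ be real analytic, let the problem be noiseless, and let $m\ge P+\lfloor S/(T+1)\rfloor+1$. Almost surely, every solution $(u',v_0',\dots,v_T')$ of

$$HG(u',v_0')=g,\qquad G(u',v_t')=f_t\quad(1\le t\le T) \tag{2}$$

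satisfies $G(u',v_0')=\tilde f$. For $m=P+\lfloor S/(T+1)\rfloor$, there is an analytic generator satisfying (AS) for which every estimator fails with positive probability.

## 5. Examples

*1) The StyleGAN2 dimensions.* The inverse-crime study of Kelkar and Anastasio frees four of fourteen styles, each of dimension 512. Thus $P=2048$ and $S=5120$. If the shared styles are known, 2049 noiseless measurements suffice. If only the images are known, Theorem 4.1 gives the following worst-case failure probabilities.

| $m$ | $T=0$ | $T=1$ | $T=2$ | $T=3$ |
|---|---|---|---|---|
| at most 3328 | 1 | 1 | 1 | 1 |
| 3329 to 3754 | 1 | 1 | 1 | $\approx0.472$ |
| 3755 to 4608 | 1 | 1 | $\approx0.385$ | $\approx0.260$ |
| 4609 to 7168 | 1 | $1/4$ | $4/27$ | $27/256$ |
| at least 7169 | 0 | 0 | 0 | 0 |

*2) Freezing one inversion can fail for every $m$.* Write $v^{(1)}$ for the first coordinate of $v$, and consider

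$$G(u,v)=\Big(v,\ \sum_{i=1}^Su^{(i)}(v^{(1)})^{i-1}\Big),\qquad T<S.$$

Given the exact prior images, $u$ is Gaussian on an affine space of positive dimension. Any $\hat u$ computed from them therefore differs from $u$ almost surely. The nonzero polynomial with coefficients $u-\hat u$ almost surely does not vanish at $v_0^{(1)}$, so $\tilde f\notin G(\hat u,\mathbb R^P)$. By Theorem 4.4, the joint problem (2) still recovers $\tilde f$.

## 6. Discussion and Conclusion

A prior image is useful even when it cannot be inverted, because it is exchangeable with the object. Information about the shared styles that is likely to matter for the object is equally likely to appear in each prior image, and there are only $S$ dimensions of such information. The worst generators release it in equal shares, and only in a fraction $q$ of their images. Optimizing this fraction produces $\Phi$.

The second example and Theorem 4.4 suggest fitting the shared styles jointly to the prior images and the measurements, instead of freezing them after inversion.

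The results have several limitations. They are information-theoretic: Algorithm 1 is not efficient, and (2) is non-convex. The upper bounds use Gaussian measurements and independent free styles. The lower bounds concern constructed generators, and no claim is made that trained networks attain them. The noise exponent is matched exactly only when $N+1$ divides $S$, although Theorem 4.1 has no such restriction.

## Appendix A. Proofs

### A.1. Proof of Lemma 4.1

Assume $N\le T$, since otherwise the bound is trivial. Let $y_1,\dots,y_k$, with $k\le N$, be all the missed points. Let $\mathcal C_0\subseteq\dots\subseteq\mathcal C_k$ be the successive sets, and let $q_j$ be the probability that a fresh sample lies outside $\mathcal C_{j-1}$. Almost surely, $k$ is the first index with $q_{k+1}=0$.

Given the history up to miss $j-1$, the waiting time to miss $j$ is geometric with parameter $q_j$ and independent of $y_j$. Hence, conditionally on $(y_1,\dots,y_k)$, the waiting times are independent geometric variables with parameters $q_1\ge\dots\ge q_k>0$. It suffices to prove the bound under this conditioning.

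For $0<z<1$, the generating function $\varphi_q$ of a geometric variable satisfies

$$\frac1{\varphi_q(z)}=1+\frac{1-z}{z}\cdot\frac1q,$$

which is affine in $1/q$. Let $E_1,\dots,E_k$ be independent standard exponential variables. The Feynman parametrization states that, for $a_i>0$,

$$\prod_{i\le j}a_i^{-1}=\mathbb E\left(\frac{\sum_{i\le j}E_ia_i}{\sum_{i\le j}E_i}\right)^{-j}.$$

It follows by integrating $e^{-\sum a_ix_i}$ radially over the positive orthant, since the normalized $E_i$ are uniform on the simplex. Taking $a_i=1/\varphi_{q_i}(z)$ gives

$$\prod_{i\le j}\varphi_{q_i}(z)=\mathbb E\,\varphi_{\gamma_j}(z)^j,\qquad\text{where}\quad\frac1{\gamma_j}=\frac{\sum_{i\le j}E_i/q_i}{\sum_{i\le j}E_i}.$$

Because $1/q_i$ is nondecreasing, $1\ge\gamma_1\ge\dots\ge\gamma_k$. Comparing coefficients of $z^{T+1}$ shows that miss $j$ occurs at time $T+1$ with probability $\mathbb E\,p_j(\gamma_j)$, where

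$$p_j(\gamma)=\binom T{j-1}\gamma^j(1-\gamma)^{T+1-j}.$$

The function $p_j$ is unimodal on $[0,1]$, with mode $j/(T+1)$. Let $I_j$ be the closed interval with endpoints $\gamma_j$ and $j/(T+1)$. For $i<j$, the interval $I_i$ cannot lie strictly below $I_j$, because $\gamma_i\ge\gamma_j$. It cannot lie strictly above $I_j$ either, because the modes increase. The intervals therefore intersect pairwise, and so they have a common point $\gamma_*$. By unimodality,

$$\sum_{j\le k}p_j(\gamma_j)\le\sum_{j\le N}p_j(\gamma_*)=\gamma_*\Pr(\mathrm{Bin}(T,\gamma_*)<N)\le\Phi(N,T).$$

Taking expectations completes the proof. ∎

### A.2. Proof of Lemma 4.2

*Counting cubes.* A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. The cubes of $\mathcal U$ lie in a ball of radius $\sqrt S(\eta'^{-1/2}+h)$. Hence

$$|\mathcal U|\le\Big[\sqrt{2\pi e}\,\Big(1+\frac A{\delta\eta'}\Big)\Big]^S\le\kappa^S,$$

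and likewise $|\mathcal V|\le\kappa^P$.

*Quantization error.* Let $p$ be a unimodal density on an interval of length $h$, with mode $x_*$. For absolutely continuous $\psi$, the Cauchy–Schwarz inequality and monotonicity of $p$ between $x_*$ and $x$ give

$$(\psi(x)-\psi(x_*))^2p(x)\le h\int\psi'^2p.$$

Integrating in $x$ gives $\mathrm{Var}_p\,\psi\le h^2\,\mathbb E_p\psi'^2$. On each cube, the conditioned Gaussian law is a product of such densities. By tensorization of variance, the mean squared distance from $G$ to its conditional mean on the cube is at most $h^2A^2=\eta'\delta^2$.

Let $i(u)$ be the cube containing $u$, and let $\Gamma_u=\{x:i(u)\in\mathcal U(x)\}$. Introduce $f_{T+1}=\tilde f+e_0$, where $e_0$ is an independent copy of the errors. By Markov's inequality, each of the following has probability at most $\eta'$: $u$ leaves its ball, a given $v_t$ leaves its ball, and the quantization error of a given image exceeds $\delta$. Therefore $f_1,\dots,f_{T+1}$ all lie in $\Gamma_u$, except with probability $3\eta$.

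*Number of updates.* On any sequence of inputs from $\Gamma_u$, the set $W$ always contains $i(u)$. An update occurs only for an input outside $\mathrm{Vote}(W)$, so it multiplies $|W|$ by a factor strictly less than $\theta$. Since $\theta^{N+1}|\mathcal U|=1$, at most $N$ updates occur.

Condition on $u$ and on all $T+1$ images lying in $\Gamma_u$. The images remain iid, and Lemma 4.1 applies. Except with conditional probability $\Phi(N,T)$, the final set $\mathcal C$ contains $f_{T+1}$. Then $f_{T+1}$ is within $4\delta$ of $\mathcal L$, and $\tilde f$ is within $5\delta$.

*Size of the list.* For each $x\in\mathrm{Net}(W)$, at least $\theta|W|$ pairs $(i,j)\in W\times\mathcal V$ satisfy $\|x-c_{ij}\|\le2\delta$. No pair serves two points of the net. Hence

$$|\mathrm{Net}(W)|\le|\mathcal V|/\theta\le\kappa^{d_N}.$$

The list is a union of at most $N+1$ nets. ∎

### A.3. Proof of Theorem 4.2

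Condition on latents and prior images for which the conclusion of Lemma 4.2 holds. Choose $x_*\in\mathcal L$ within $5\delta$ of $\tilde f$, and put $\gamma=e^{-1/2}(\eta/|\mathcal L|)^{1/m}$. By (1), except with probability $2\eta$,

$$\|H(x-\tilde f)\|\ge\gamma\|x-\tilde f\|\ \text{ for all }x\in\mathcal L,\qquad\|H(x_*-\tilde f)\|\le5\sqrt3\,\eta^{-1/(2m)}\delta.$$

The definition of $\hat f$ gives $\|H(\hat f-\tilde f)\|\le\|H(x_*-\tilde f)\|+2\|\mathbf n\|$. When $\|\mathbf n\|\le\delta$, it follows that

$$\|\hat f-\tilde f\|\le18\,\delta\,\big(|\mathcal L|\,\eta^{-3/2}\big)^{1/m}.$$

Since $d_N\ge1$ and $N\le T$,

$$|\mathcal L|\,\eta^{-3/2}\le\left(\frac{10(T+1)^2A}{\eta^3\delta}\right)^{d_N}.$$

The result follows from $10^{d_N/m}\le10$. ∎

### A.4. Proof of Theorem 4.3

First a $d$-dimensional family of images that is hard to measure is constructed. The generator then selects a member of this family using a share of the secret $u$. Below, $C$ denotes absolute constants.

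*Step 1: the hard family.* Let $\ell=\lceil\Lambda/\Delta\rceil\ge2$, so that $\Lambda\le\ell\Delta\le2\Lambda$. Let $n_0=\lceil16d\log\ell\rceil$ and $n=n_0+d$. There are unit vectors $z_1,\dots,z_{\ell^d}\in\mathbb R^{n_0}$ with

$$\|z_k-z_{k'}\|\ge1\quad(k\ne k'),\qquad\ell^{-d}\sum_kz_kz_k^\top\preceq\frac C{n_0}I. \tag{3}$$

To see this, take independent normalized sign vectors. By Hoeffding's inequality, the first condition fails with probability at most $\frac12\ell^{2d}e^{-n_0/8}\le\frac12$. An $n_0\times\ell^d$ sign matrix has expected norm $O(\sqrt{n_0}+\ell^{d/2})$ (Vershynin, 2018, Section 4.4), and $n_0\le17\ell^d$. So the second condition fails with probability at most $1/3$ if $C$ is large.

Divide $[0,1]^d$ into $\ell^d$ equal cubes. For $x$ in cube $k$, with rescaled local coordinate $\xi\in[0,1]^d$, put

$$\Psi(x)=\Delta\,\chi(\xi)\,\big(z_k,\ \xi/\sqrt d\big),\qquad\chi(\xi)=\min\Big\{1,\ \frac{2d}\eta\,\mathrm{dist}(\xi,\partial[0,1]^d)\Big\}.$$

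The map $\Psi$ vanishes on the boundary of every cube. It extends $\mathbb Z^d$-periodically with Lipschitz constant at most $4d\ell\Delta/\eta\le8d\Lambda/\eta$. For uniform $x$, the variables $k$ and $\xi$ are independent and uniform, and $\Pr(\chi(\xi)<1)\le\eta$.

*Step 2: the generator.* Let $q$ attain $\Phi(\nu,T)$. One may take $q\ge1/(T+1)$, because every $p_j$ increases up to that point. Let $M=\lceil(T+1)/\eta\rceil$, and let $\alpha_1,\dots,\alpha_M\in\{1,\dots,M\}^\nu$ be vectors to be chosen in Step 3.

Apply the Gaussian distribution function, which is 1-Lipschitz, to each latent coordinate. This gives uniform vectors $\bar u$ and $\bar v$. Arrange $s\nu$ coordinates of $\bar u$ into an $s\times\nu$ matrix $U$.

Call $v$ *active* if $\bar v^{(1)}\le q$, and in that case give it the *label* $j=\lceil M\bar v^{(1)}/q\rceil$. Set $G(u,v)=0$ for inactive $v$. For active $v$, set

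$$G(u,v)=\Psi(x),\qquad x=\big(M\bar v^{(1)}/q,\ \bar v^{(2)},\dots,\bar v^{(P)},\ U\alpha_j\big)\bmod1.$$

Where the label or the activity changes, the first coordinate of $x$ is zero, so $G$ vanishes. Thus $G$ is continuous. For a fixed label, the map defining $x$ has Lipschitz constant at most $M(T+1)\le2(T+1)^2/\eta$. Therefore

$$\mathrm{Lip}(G)\le\frac{16d\Lambda(T+1)^2}{\eta^2}\le\frac A{2\sqrt K}, \tag{4}$$

which implies (AS).

*Step 3: secrecy.* Let $j_t$ be the label of $v_t$ when it is active. Let $\mathcal E$ be the event that

- $v_0$ is active,
- fewer than $\nu$ of $v_1,\dots,v_T$ are active, and
- $\alpha_{j_0}$ is outside the span of the vectors $\alpha_{j_t}$ of the active prior images.

The first two conditions together have probability $\Phi(\nu,T)$. Suppose the $\alpha_j$ are drawn independently and uniformly. Given the first two conditions, the label $j_0$ repeats a prior label with probability at most $T/M$. If it does not, $\alpha_{j_0}$ falls in the proper subspace spanned by the others with probability at most $1/M$. By averaging, some fixed choice of the $\alpha_j$ has $\Pr(\mathcal E)\ge\Phi(\nu,T)-\eta$.

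Fix $v_1,\dots,v_T$ and $j_0$ such that $\mathcal E$ holds. For $\omega_t\in\mathbb Z^s$, with sums over the active indices $t\ge0$,

$$\mathbb E\exp\Big(2\pi\mathrm i\sum_t\omega_t^\top U\alpha_{j_t}\Big)=1\Big\{\sum_t\omega_t\alpha_{j_t}^\top=0\Big\}.$$

The right side vanishes whenever $\omega_0\ne0$. Hence $U\alpha_{j_0}\bmod1$ is uniform and independent of the prior shares $U\alpha_{j_t}\bmod1$. The first $P$ coordinates of the object's point $x$ are also uniform, and independent of $U$.

Consequently, conditionally on $\mathcal E$, the object is $\Psi(x)$ with $x$ uniform and independent of the prior images.

*Step 4: a volume bound.* Condition on $\mathcal E$ and on the prior images. Write $H=[H_1\ \ B]$, where $B$ has $d$ columns, and define

$$y=\Delta H_1z_k+\frac\Delta{\sqrt d}B\xi+\mathbf n.$$

When $\chi(\xi)=1$, one has $y=g$, and by (3) an estimate with error less than $\Delta/2$ identifies $k$. The probability of such an estimate is thus at most $\eta$ plus the best probability of guessing $k$ from $(H,y)$. In case (b), also reveal $\xi$ and subtract the middle term from $y$.

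In both cases $\mathbb E\|y\|^2\le C\Delta^2$. In case (b), this uses (3) and $\|H\|_F^2\le n\le2n_0$. So $\|y\|\le R:=\Delta\sqrt{C/\eta}$ except with probability $\eta$.

Let $D$ bound the density of $y$ given $H$ and $k$. The decision regions of a guess $\hat k$ are disjoint, so

$$\Pr(\hat k=k,\ \|y\|\le R\mid H)\le\ell^{-d}\,D\,(2\pi eR^2/m)^{m/2}. \tag{5}$$

In case (b), one may take $D=(\sqrt m/\sigma)^m$. Since $\ell\ge\Lambda/\Delta$, the right side of (5) is at most $\eta$ if $C_\eta$ is large.

In case (a), the components of $y$ in the range of $B$ and in its orthogonal complement are independent given $H$ and $k$. Convolution does not increase the supremum of a density, so one may take

$$D=(\sqrt d/\Delta)^d\,\det(B^\top B)^{-1/2}\,(\sqrt m/\sigma)^{m-d}.$$

The last factor is absent when $m=d$.

The determinant is distributed as $\prod_{i<d}(\chi^2_{m-i}/m)$, with independent factors. For all $r\ge1$,

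$$\mathbb E(\chi_r^2)^{-1/4}=2^{-1/4}\,\frac{\Gamma(r/2-1/4)}{\Gamma(r/2)}\le Cr^{-1/4}.$$

Also $\prod_{i<d}\frac{m-i}m\ge m!/m^m\ge e^{-m}$. Hence $\mathbb E\det(B^\top B)^{-1/4}\le C^m$. Except with probability $\eta$, therefore, $\det(B^\top B)^{-1/2}\le C^{2m}\eta^{-2}$. The right side of (5) is then at most

$$\frac{(C'_\eta\Delta)^m}{\Lambda^d\sigma^{m-d}},$$

where $C'_\eta$ depends only on $\eta$. This is at most $\eta$ if $C_\eta\ge C'_\eta/\eta$.

In either case, the conditional probability of error less than $\Delta/2$ is at most $4\eta$. The failure probability is at least $(\Phi(\nu,T)-\eta)(1-4\eta)\ge\Phi(\nu,T)-5\eta$. ∎

### A.5. Proof of Theorem 4.1

*Upper bound.* Let $m>P$ and $N=\lfloor S/(m-P)\rfloor$, so that $d_N<m$. Assume $N\le T$, since otherwise there is nothing to prove. For fixed $\eta$, the error bound of Theorem 4.2 tends to zero with $\delta$.

Let $\pi$ be the conditional law of $\tilde f$ given the data, and let $Q_r$ be the supremum of the $\pi$-masses of closed balls of radius $r$. Letting $\delta\to0$ and then $\eta\to0$ gives

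$$\mathbb E\,Q_r\ge1-\Phi(N,T)\qquad\text{for every }r>0.$$

As $r\downarrow0$, $Q_r$ decreases to the mass of the heaviest atom of $\pi$. Indeed, if the limit is positive, the centers of nearly optimal balls are bounded, and any accumulation point carries the limiting mass. The estimator that returns the lexicographically first heaviest atom, or $0$ if there is none, therefore succeeds with probability at least $1-\Phi(N,T)$.

*Lower bound.* For $m>P$ and $N\ge1$, apply Theorem 4.3(a) with

$$s=m-P,\qquad\nu=\min(N,T+1),\qquad\sigma=0,\qquad\Delta=\Lambda/C_\eta,$$

and let $\eta\to0$. For $m=P$, use $s=0$ and $\nu=T+1$. Smaller values of $m$ amount to discarding measurements. ∎

### A.6. Proof of Corollary 4.1

Nash (1956, Theorem 3) proved that every smooth Riemannian $K$-manifold embeds smoothly and isometrically in an arbitrarily small ball of $\mathbb R^{n'}$, with $n'$ depending only on $K$.

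Mollify the generator of Theorem 4.3 to obtain a smooth map $G_\tau$ within uniform distance $\tau$ of $G$. It still satisfies (4), so $(A^2/K)I-J_\tau^\top J_\tau$ is a smooth Riemannian metric on $\mathbb R^K$. Let $\Theta_\tau$ embed this metric in the centered ball of radius $\tau$. Then $(G_\tau,\Theta_\tau)$ is smooth and injective, has $J^\top J=(A^2/K)I$, and is within uniform distance $2\tau$ of $(G,0)$.

Theorem 4.3(a) holds for $(G,0)$, and adding independent noise to the prior images cannot help. Both noises have densities, and translation is continuous in $L^1$. As $\tau\to0$, the joint law of the latents and the data therefore converges in total variation to the law under $(G,0)$. It suffices to choose $\tau\le\Delta/12$ so small that this distance is at most $\eta$. ∎

### A.7. Proof of Theorem 4.4

Write $\mathcal H^r$ for Hausdorff measure. Two classical facts are used.

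- The image of a smooth map between Euclidean spaces, with rank everywhere at most $r$, has Hausdorff dimension at most $r$ (Federer, 1969, 3.4.3).
- If $\mathcal H^{r+m}(Z)=0$ and $\Pi$ is a linear projection, then $\mathcal H^m(Z\cap\Pi^{-1}(y))=0$ for $\mathcal H^r$-almost every $y$ (Federer, 1969, 2.10.25).

*Ranks.* Let $F_t(u,v_1,\dots,v_t)=(G(u,v_i))_{i\le t}$, and let $r_t$ be its maximal rank, with $r_0=0$. By analyticity, this rank is attained almost everywhere. At almost every point, therefore, the rows of the differentials of any $t$ of the $T+1$ images span a space of dimension $r_t$. Submodularity of dimension shows that $r_{t+1}-r_t$ is nonincreasing. Hence

$$r_{T+1}-r_T\le\frac{r_{T+1}}{T+1}\le P+\frac S{T+1}<m.$$

*The feasible set.* Let $Z$ be the image of $F_{T+1}$, and let $Z_y=\{x:(y,x)\in Z\}$. The two facts give $\mathcal H^m(Z_y)=0$ for all $y$ outside an $\mathcal H^{r_T}$-null set.

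The vector $y=(f_1,\dots,f_T)$ avoids this null set almost surely. Indeed, near any point of maximal rank, some $r_T$ coordinates of $F_T$ form a submersion, and the null set projects to a Lebesgue-null set in those coordinates. If $r_T=0$, the null set is empty.

*Measurements.* The following covering argument is that of Barański et al. (2020). Fix the latents and an integer $k\ge1$. Cover $\{x\in Z_y:\|x-\tilde f\|\ge1/k\}$ by balls with centers $x_i$ in that set and radii $\rho_i$, with $\sum\rho_i^m$ arbitrarily small.

If $\|H\|\le k$ and ball $i$ contains a point $x$ with $Hx=H\tilde f$, then $\|H(x_i-\tilde f)\|\le k\rho_i$. By (1), this has probability at most $(\sqrt e\,k^2\rho_i)^m$. Summing over $i$ and taking the union over $k$ shows that almost surely $\tilde f$ is the only point of $Z_y$ consistent with $g$. This proves the first claim.

*Optimality.* Let $s=\lfloor S/(T+1)\rfloor$ and $m=d=P+s$. Take disjoint blocks $u_0,\dots,u_T\in\mathbb R^s$ of $u$, and set

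$$x(u,v)=\Big(v,\ \sum_{i=0}^T(v^{(1)})^i\,u_i\Big),\qquad G=c\,(\cos x,\ \sin x).$$

The functions act coordinatewise, and $c>0$ is small enough for (AS).

The Vandermonde matrix of $v_0^{(1)},\dots,v_T^{(1)}$ is almost surely invertible. So, even given $x(u,v_1),\dots,x(u,v_T)$, the point $x(u,v_0)$ has an almost everywhere positive density. Distinct points of the torus $(\mathbb R/2\pi\mathbb Z)^d$ give distinct objects.

The measurement map from this torus to $\mathbb R^d$ is analytic, and for almost every $H$ it is nonsingular almost everywhere. By Sard's theorem, $g$ is almost surely a regular value. The map is not surjective, so its degree modulo 2 is zero, and $g$ has a positive even number of preimages. By the change-of-variables formula, each almost surely has positive posterior probability. Every estimator therefore fails with positive probability. ∎
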